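# Maximum Likelihood Estimate with Binary-Valued Observations and Unbounded Inputs: A Wrong Limit Is Possible from Order Three On

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the Maximum Likelihood (ML) estimate of a linear system with binary-valued observations and Gaussian noise is consistent whenever some estimate is. The input is deterministic and may be unbounded. The answer depends on the order $n$. For $n=1$ the ML estimate is then strongly consistent. For $n=2$ it is consistent in probability, but need not be strongly consistent. For $n\ge3$ and any parameter $\theta$ without zero entries, we construct an asymptotically white input of size $O(\sqrt{\log k})$ under which the ML estimate converges almost surely to $2\theta$, although an elementary estimate is strongly consistent at every parameter. Whenever a consistent estimate exists, the parameters at which ML fails form a Lebesgue null set. For $n\ge3$ this set can contain a dense $G_\delta$. Strong consistency holds if the bounded regressors provide excitation of larger order than $\log N$, and this order is optimal for every $n\ge2$.

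**Keywords:** Binary-valued observation, maximum likelihood estimate, consistency, counterexample, system identification.

## 1. INTRODUCTION

Identification with binary-valued sensors is commonly treated as an ML problem. For linear systems with Gaussian noise, Bi and Zhao (2014) showed that the log-likelihood is concave and characterized the data for which it has a unique maximum point. They also proved that the Expectation Maximization (EM) iteration approaches this point at an exponential rate. Their theorems put no bound on the input. The remaining step, from the ML estimate to the true parameter, is supported there by simulation.

For unquantized outputs this step needs only that the smallest eigenvalue of the input Gram matrix diverges, however large the input is (Lai et al., 1978). For binary outputs, the known results assume bounded regressors or impose growth and continuity conditions. See Gourieroux and Monfort (1981) and Fahrmeir and Kaufmann (1985, 1986), and, for related estimates, Chen et al. (1999) and Zhang et al. (2022).

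One might expect concavity to make such conditions unnecessary, as it largely does for identically distributed data (Haberman, 1989). The classical inconsistent ML estimates of Bahadur (1958) and Ferguson (1982) do not come from concave log-likelihoods. Does the limit of the iteration identify the system whenever identification is possible? If not, how often can it fail, and how much excitation prevents failure?

This paper answers these questions for deterministic inputs. If some estimate is consistent at every parameter, the guarantees for ML are as follows.

| Order | Consistent in probability | Strongly consistent | Strongly consistent at almost every $\theta$ |
|---|---|---|---|
| $n=1$ | always | always | always |
| $n=2$ | always | not always | always |
| $n\ge3$ | not always | not always | always |

The closest work known to us is Chardon et al. (2026), cited here from memory and not used in any proof. It shows that the worst-case likelihood ratio statistic in logistic regression behaves differently in dimensions one, two and at least three, with order $\log N$ in the last case. A large likelihood ratio does not imply inconsistency, since it may be attained arbitrarily close to the true parameter. Our construction adds samples that make the full gain available only at a fixed distance from the truth, and keeps it available at all large times.

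Section 2 states the problem. Section 3 proves the positive results. Section 4 constructs the wrong limit, and Section 5 shows that the logarithmic excitation condition is sharp. Section 6 gives a summary. Two lemmas are proved in Appendix A.

## 2. PROBLEM FORMULATION

This section describes the system, the estimate and the inputs under which identification is possible.

### 2.1 Binary-valued system and ML estimate

Consider

$$y_k=\phi_k^T\theta+e_k,\qquad s_k=I_{[y_k\le C]},\qquad k\ge1. \tag{1}$$

Here $\theta\in\mathbb R^n$ is unknown, $C$ is known, the $e_k$ are independent standard normal variables, and the regressors $\phi_k$ are deterministic. Our positive results allow arbitrary $\phi_k$. Our examples are Finite Impulse Response (FIR) systems, in which $\phi_k=(u_k,\dots,u_{k-n+1})^T$ for a scalar input $u$.

Let $F$ and $f$ be the standard normal distribution function and density. Put $q_k(\vartheta)=F(C-\phi_k^T\vartheta)$ and $A_N=\sum_{k\le N}\phi_k\phi_k^T$. The log-likelihood

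$$l_N(\vartheta)=\sum_{k\le N}\big[s_k\log q_k(\vartheta)+(1-s_k)\log(1-q_k(\vartheta))\big]$$

is concave, and strictly concave if $A_N>0$.

Bi and Zhao call the data *effective* if no nonzero $v$ satisfies $(1-2s_k)\phi_k^Tv\ge0$ for all $k\le N$. By their Theorems 5 and 6, when $A_N>0$ a maximum point $\hat\theta_N$ exists exactly for effective data, and EM then converges to it. If there is no unique maximum point, we count the estimation error as infinite.

**Remark 1.** Suppose that $l_N$ is larger at some interior point of a compact convex set than at every boundary point. By concavity, $\hat\theta_N$ then exists, is unique and lies in the set.

### 2.2 Informative inputs

**Definition 1.** The input is *informative* if some estimate based on $s_1,\dots,s_N$ converges in probability to $\theta$ for every $\theta\in\mathbb R^n$.

Define

$$\omega_k=\arcsin\sqrt{q_k(\vartheta)}-\arcsin\sqrt{q_k(\theta)},\qquad H_N(\theta,\vartheta)=\sum_{k\le N}\sin^2\omega_k .$$

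Let $\xi_k$ be $s_k$ standardized to mean $0$ and variance $1$ under $\theta$. Checking the two values of $s_k$ gives

$$e^{(l_N(\vartheta)-l_N(\theta))/2}=\prod_{k\le N}(\cos\omega_k+\xi_k\sin\omega_k). \tag{2}$$

## 3. CONSISTENCY OF THE ML ESTIMATE

This section proves the guarantees that the later examples show to be sharp. The first lemma is the classical argument of Kakutani (1948).

**Lemma 1.** If the input is informative and $\vartheta\ne\theta$, then $H_N(\theta,\vartheta)\to\infty$, and $l_N(\vartheta)-l_N(\theta)\to-\infty$ almost surely.

**Proof.** A consistent estimate gives events $E_N$, determined by $s_1,\dots,s_N$, with $P_\theta(E_N)\to1$ and $P_\vartheta(E_N)\to0$. By the Cauchy–Schwarz inequality, the mean of (2) satisfies

$$\prod_{k\le N}\cos\omega_k\le\sqrt{P_\vartheta(E_N)}+\sqrt{P_\theta(E_N^c)}\to0 .$$

Every factor is positive, so $H_N\to\infty$. Moreover, (2) is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely. □

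The next bound does not depend on the size of the regressors.

**Lemma 2.** For every closed line segment $\mathcal I\subset\mathbb R^n$,

$$P_\theta\Big(\max_{\mathcal I}l_N\ge l_N(\theta)\Big)\le 40\Big(\min_{\vartheta\in\mathcal I}H_N(\theta,\vartheta)\Big)^{-1/2}.$$

**Proof.** See Appendix A.1.

**Theorem 3.** For $n\le2$ the following are equivalent:

(a) the input is informative;

(b) $H_N(\theta,\vartheta)\to\infty$ whenever $\vartheta\ne\theta$;

(c) $\hat\theta_N\to\theta$ in probability for every $\theta$.

For $n=1$ they imply $\hat\theta_N\to\theta$ almost surely for every $\theta$.

**Proof.** Clearly (c) implies (a), and (a) implies (b) by Lemma 1.

Assume (b), and take an arbitrarily small square, or interval if $n=1$, centred at $\theta$. The functions $H_N(\theta,\cdot)$ are continuous and increase to infinity on its boundary. By compactness they do so uniformly. The boundary consists of at most four segments, so Lemma 2 and Remark 1 give (c).

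For $n=1$, apply Lemma 1 at the two endpoints to obtain almost sure convergence. □

In any order, failure is confined to a null set. We use the argument of Doob (1949), which Sternby (1977) applied to least squares, and then pass from the posterior to the maximum point.

**Theorem 4.** If the input is informative, then $\hat\theta_N\to\theta$ almost surely for Lebesgue almost every $\theta$.

**Proof.** Give $\theta$ a prior with a positive continuous density, and let $\Pi_N$ be the posterior. A consistent estimate converges to $\theta$ in probability under the joint law. Hence $\theta$ is almost surely a function of $(s_k)_{k\ge1}$. Apply martingale convergence to the indicators of rational balls, and then Fubini's theorem. For almost every $\theta$, almost surely, $\Pi_N(B)\to1$ for every ball $B$ centred at $\theta$.

Let $B$ be closed with radius $\varepsilon$. Suppose that $l_N(\vartheta')\ge\max_Bl_N$ for some $\vartheta'$ with $\|\vartheta'-\theta\|=4\varepsilon$. The map $\vartheta\mapsto(\vartheta+\vartheta')/2$ does not decrease $l_N$ on $B$, has Jacobian $2^{-n}$, and sends $B$ to a disjoint ball $B'$. Thus $\Pi_N(B')\ge c_1\Pi_N(B)$, with $c_1>0$ independent of $N$ and $\vartheta'$.

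This is impossible for large $N$. Remark 1 gives $\|\hat\theta_N-\theta\|\le4\varepsilon$ eventually. □

A standard bracketing argument (see van de Geer, 2000) gives sufficient conditions at every parameter. For a fixed $M$, let

$$\lambda_N=\lambda_{\min}\Big(\sum_{k\le N,\ \|\phi_k\|\le M}\phi_k\phi_k^T\Big). \tag{3}$$

**Theorem 5.** Let $\theta$ be arbitrary.

(a) If $\lambda_N/\log N\to\infty$, then $\|\hat\theta_N-\theta\|^2=O(\log N/\lambda_N)$ almost surely, whatever the remaining regressors are.

(b) If $\|\phi_k\|=o(\sqrt{\log k})$ and $\liminf\lambda_{\min}(A_N)/N>0$, then $\hat\theta_N\to\theta$ almost surely.

**Proof.** Group the parameters by the vector $(\lfloor N^2q_k(\vartheta)\rfloor)_{k\le N}$. This vector is determined by fewer than $N^3$ affine inequalities in $\vartheta$, so there are at most $N^{3n}$ groups.

Suppose that a group contains a point $\vartheta'$ with $H_N(\theta,\vartheta')>(6n+4)\log N$. Every member has likelihood at most $\prod_k(P_{\vartheta'}(s_k)+N^{-2})$. With $\omega_k$ evaluated at $\vartheta'$,

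$$E_\theta\sqrt{\frac{P_{\vartheta'}(s_k)+N^{-2}}{P_\theta(s_k)}}\le\cos\omega_k+\frac2N\le\exp\Big(\frac2N-\frac{\sin^2\omega_k}2\Big).$$

By Markov's inequality, the probability that some member has $l_N\ge l_N(\theta)$ is at most $e^2N^{-3n-2}$. By the Borel–Cantelli lemma, almost surely for large $N$ and all $\vartheta$,

$$l_N(\vartheta)\ge l_N(\theta)\ \Longrightarrow\ H_N(\theta,\vartheta)\le(6n+4)\log N. \tag{4}$$

The derivative of $\arcsin\sqrt F$ is at least $f$. For $\|\vartheta-\theta\|\le1$ it follows that

$$|\sin\omega_k|\ge\tfrac2\pi f\big(|C|+\|\phi_k\|(\|\theta\|+1)\big)\,|\phi_k^T(\vartheta-\theta)| .$$

So $H_N\ge c_2\lambda_N\|\vartheta-\theta\|^2$ for some $c_2>0$ in case (a), and $H_N\ge N^{1-o(1)}\|\vartheta-\theta\|^2$ in case (b). Both claims follow from (4) and Remark 1. □

**Remark 2.** For the independent Gaussian regressors simulated by Bi and Zhao, $\lambda_N$ grows linearly almost surely. Theorem 5(a) therefore agrees with their simulation.

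## 4. CONVERGENCE TO A WRONG LIMIT

This section builds the input and proves the main result. Fix $n\ge2$, a threshold $C$, and a true parameter $\theta$ without zero entries.

### 4.1 Construction of the input

The input is made of segments, each beginning and ending with at least $n$ zeros. The *loss* of a sample at $\vartheta$ is its negative log-likelihood, which is nonnegative. Let $L_N$ be the total loss of the samples up to time $N$ with $\phi_k\ne0$. Then $\hat\theta_N$ minimizes $L_N$.

**Pulses.** A *pulse* of height $h$ is a segment with the single nonzero value $h$. Its nonzero regressors are $h$ times the coordinate vectors. The expected loss of a unit pulse is

$$D(\vartheta)=-\sum_{l=1}^n\big[F(C-\theta_l)\log F(C-\vartheta_l)+F(\theta_l-C)\log F(\vartheta_l-C)\big].$$

This function is smooth and strictly convex, with its minimum at $\theta$. Hence $\theta^T\nabla D(2\theta)>0$. Put $c=\nabla D(2\theta)/\big(\theta^T\nabla D(2\theta)\big)$. Then $c^T\theta=1$ and

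$$D(\vartheta)>D(2\theta)\quad\text{if } c^T\vartheta\ge2,\ \vartheta\ne2\theta. \tag{5}$$

Any input with infinitely many unit pulses is informative. Indeed, let $\bar s_l$ be the mean observation at the $l$th coordinate vector over these pulses. Then $C-F^{-1}(\bar s_l)$ is strongly consistent for the $l$th entry of every parameter, as in Wang et al. (2003). For such an input the smallest eigenvalue of the Fisher information diverges at every parameter. The data are also eventually effective almost surely, because each coordinate vector receives both observations.

**Bursts.** A *burst* $v\in\mathbb R^n$ is a segment carrying the consecutive values $v_n,\dots,v_1$. Apart from zero vectors, its regressors are $v$ and the zero-filled shifts $S_lv$, $0<|l|<n$.

Each $S_l^T\theta$ is nonzero and has a zero entry, so it is not parallel to $\theta$. We can thus choose $b\perp\theta$ with $\theta^TS_lb\ne0$ for all these $l$. If $n\ge3$, choose $a\ne0$ orthogonal to $\theta$ and $b$. If $n=2$, put $a=0$. Define

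$$d_j=4^ja+16^jb .$$

**Stages.** Let $j$ range over an infinite set of positive integers, and choose probabilities $\pi_j=j^{-1+o(1)}$. Define $x_j$ by $F(C-x_j)=\pi_j$, so that $x_j\sim\sqrt{2\log j}$. We use only indices large enough that $x_j>0$.

*Stage* $j$ consists of $j$ bursts $x_j(2c+3d_j)$, followed by one burst $x_j(c+2d_j)$. The $j$ samples with the first regressor are the *guards*. The sample with the second regressor is the *probe*. A probe with observation $1$ is a *hit*, and this has probability $\pi_j$.

The *level* of a guard or probe at $\vartheta$ is $\phi^T\vartheta/x_j$. Write

$$\zeta=c^T\vartheta,\quad\alpha=a^T\vartheta,\quad\beta=b^T\vartheta,\quad w_j=4^j\alpha+16^j\beta .$$

The guard level $g_j$ and probe level $p_j$ satisfy

$$g_j=2\zeta+3w_j,\qquad p_j=\zeta+2w_j,\qquad 2g_j-3p_j=\zeta. \tag{6}$$

By the Gaussian tail estimate, a sample of stage $j$ at a fixed level $y>0$ has loss

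$$j^{-y^2+o(1)}\ \text{ if } s=0,\qquad (y^2+o(1))\log j\ \text{ if } s=1. \tag{7}$$

The loss decreases with the level when $s=0$ and increases with it when $s=1$.

**Remark 3.** A hit costs about $\log j$ at the true parameter. Avoiding this cost requires $p_j\le o(1)$, while the guards require $g_j\ge1-o(1)$. By (6), the two requirements force $\zeta\ge2-o(1)$, although the true value is $1$. For $n\ge3$, the two coordinates $\alpha,\beta$ let $w_j$ be negative at the latest hit and positive at all later stages. The wrong fit then survives until the next hit replaces it.

**Admissible inputs.** An *admissible input* consists of any finite initial piece followed by the stages in increasing order, with infinitely many unit pulses inserted between the bursts. It may also contain extra zeros and *fillers*. The $m$th filler is a pulse of height $h_m=h\sqrt{\log(m+1)}$, where $h\min_l|\theta_l|\ge2$.

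We call the samples from the initial piece, the shifts and the fillers *background samples*. Let $r_N$ be the number of unit pulses completed by time $N$. Let $i=i_N$ be the stage of the latest hit observed by then.

**Lemma 6.** For an admissible input with $\sum_j\pi_j=\infty$, almost surely $i_N\to\infty$ and the following hold.

(a) Only finitely many guards have observation $1$. The unit pulses have total loss $r_N(D(\vartheta)+o(1))$, uniformly on bounded sets.

(b) For each $\sigma>1$, the total background loss is bounded on a ball centred at $\sigma\theta$, uniformly in $N$.

(c) Let $\sigma,\gamma>1$ and $\sigma/2\le\gamma\le2\sigma$. If $n=2$, consider only times $N$ at which a stage with a hit ends. There are points $\vartheta_N^*\to\sigma\theta$ at which

- the latest hit has level $(2\gamma-\sigma)/3$;
- all earlier hits have level at most $\sigma$;
- the samples other than hits and unit pulses contribute $O(1)$ to $L_N$.

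**Proof.** See Appendix A.2.

### 4.2 The main result

**Theorem 7.** Let $n\ge3$, let $C\in\mathbb R$, and let $\theta\in\mathbb R^n$ have no zero entry. There is a deterministic FIR input such that

(a) $A_N/N\to I_n$ and $|u_k|=O(\sqrt{\log k})$;

(b) some estimate is strongly consistent at every parameter, and the smallest eigenvalue of the Fisher information diverges at every parameter;

(c) when the true parameter is $\theta$, almost surely the data are eventually effective and
$$\hat\theta_N\to2\theta .$$

**Proof.** *Step 1: the input.* Use all large $j$, with

$$\pi_j=\frac1{j\log j\,\log\log j}.$$

Then $\sum\pi_j=\infty$. For each integer $K\ge2$,

$$\sum_j\pi_j\sum_{j<j'\le j^K}\pi_{j'}\le\sum_j\pi_j\frac{\log K}{\log\log j}<\infty .$$

By the Borel–Cantelli lemma, the ratio of the logarithms of consecutive hit indices tends to infinity almost surely.

Choose increasing $j_t$ such that the probability of no hit in the stages between $e^{t^2}$ and $j_t$ is at most $2^{-t}$. Place the $t$th unit pulse after stage $j_t$. Almost surely, $r_N^2\le\log i_N$ for large $N$. Therefore

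$$r_N+\sum_{\text{hits }j<i}\log j=o(\log i). \tag{8}$$

Take $h$ large and give the $m$th filler a segment of length $\lceil h_m^2\rceil$. It contributes $h_m^2I_n$ to the Gram matrix, so the sequence of fillers alone satisfies (a).

Insert the bursts and unit pulses in their order, the $t$th of these segments after filler $m_t$. Choose $m_t$ increasing so fast that the entries of this segment are at most $h_{m_t}$ in absolute value, and that the first $t$ inserted segments have total length and energy at most $m_t/t$. Then (a) still holds. The unit pulses give (b) and eventual effectiveness.

*Step 2: constraints on the minimizer.* Fix a sample path on which Lemma 6 and (8) hold. Let $B$ be a closed ball centred at $2\theta$ as in Lemma 6(b), and let $\vartheta_N$ minimize $L_N$ over $B$. It suffices to prove $\vartheta_N\to2\theta$, since an interior minimizer equals $\hat\theta_N$. From now on, $\zeta,\alpha,\beta,w_j,g_j,p_j$ refer to $\vartheta_N$.

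Apply Lemma 6(c) with $\sigma=2+\varepsilon$ and $\gamma=\sigma/2$, where $\varepsilon>0$ is so small that $\sigma\theta$ is interior to $B$. At $\vartheta_N^*$ the latest hit has level $0$, and hence the constant loss $-\log F(C)$. By (7) and (8),

$$L_N(\vartheta_N)\le L_N(\vartheta_N^*)=o(\log i).$$

A probe level $p_i\ge y>0$ would cost at least $(y^2-o(1))\log i$. A guard level at most $y\in(0,1)$ in stage $i$ or $i-1$ would cost at least $i^{1-y^2-o(1)}$. Hence

$$p_i\le o(1),\qquad g_i\ge1-o(1),\qquad g_{i-1}\ge1-o(1).$$

Since $\zeta$ is bounded, (6) gives $\zeta\ge2-o(1)$, $w_i=O(1)$ and $w_{i-1}\ge-O(1)$.

For $j<i$ and $\rho=4^{j-i}$ we have the identity

$$w_j=(1-\rho)4^j\alpha+\rho^2w_i . \tag{9}$$

Taking $j=i-1$ gives $\alpha\ge-O(4^{-i})$. Also $\beta=16^{-i}w_i-4^{-i}\alpha\to0$.

For either sign of $\alpha$, (9) now yields $2w_j\ge\alpha-O(\rho)$. The gap between consecutive hit indices tends to infinity, so

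$$p_j\ge\zeta+\alpha-o(1)\quad\text{uniformly over hits } j<i. \tag{10}$$

*Step 3: the limit.* Suppose that $\vartheta_N\to\bar\vartheta\ne2\theta$ along a subsequence. By Step 2, its coordinates satisfy $\bar\zeta\ge2$, $\bar\alpha\ge0$ and $\bar\beta=0$. By (5), $D(\bar\vartheta)>D(2\theta)$.

First let $\bar\zeta+\bar\alpha>2$. Choose $\varepsilon$ so small that $2+\varepsilon<\bar\zeta+\bar\alpha$ and $D((2+\varepsilon)\theta)<D(\bar\vartheta)$. By (10), eventually every earlier hit costs at least as much at $\vartheta_N$ as at $\vartheta_N^*$. Thus

$$L_N(\vartheta_N)-L_N(\vartheta_N^*)\ge r_N\big[D(\bar\vartheta)-D((2+\varepsilon)\theta)+o(1)\big]-O(1)\to\infty .$$

This contradicts minimality.

Otherwise $\bar\zeta=2$ and $\bar\alpha=\bar\beta=0$. Then $v=2\theta-\bar\vartheta$ is orthogonal to $a$, $b$ and $c$. The points $\vartheta_N+v$ tend to $2\theta$ and have the same guard and probe levels as $\vartheta_N$. By Lemma 6(a) and (b),

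$$L_N(\vartheta_N)-L_N(\vartheta_N+v)\ge r_N\big[D(\bar\vartheta)-D(2\theta)+o(1)\big]-O(1)\to\infty .$$

This is again a contradiction. □

**Remark 4.** On all large batches of this example, the theorems of Bi and Zhao apply, and EM converges exponentially to a point near $2\theta$. By the proof of Theorem 4, the posterior also fails to concentrate at $\theta$, for every positive continuous prior density.

**Remark 5.** By Theorem 5(b), the $O$ in Theorem 7(a) cannot be replaced by $o$. If whiteness is dropped, the fillers can be replaced by zeros. Parts (b) and (c) then hold with $|u_k|\le M_k$, for any prescribed sequence $1\le M_k\to\infty$.

The input above depends on $\theta$. A single input can defeat the ML estimate at a topologically generic parameter. The category argument follows Freedman (1965).

**Corollary 8.** For $n\ge3$ and any $C$, there are an informative FIR input and a dense $G_\delta$ set $G\subset\mathbb R^n\setminus\{0\}$ such that, for each $\theta\in G$, a subsequence of $\hat\theta_N$ converges in probability to $2\theta$.

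**Proof.** Let $\theta^{(m)}$ be a dense sequence of vectors without zero entries. Theorem 7(c) remains valid after any finite initial piece of input. At step $m$, append a unit pulse and then follow the construction for $\theta^{(m)}$ up to a time $N_m$ at which

$$P_{\theta^{(m)}}\big(\|\hat\theta_{N_m}-2\theta^{(m)}\|<1/m\big)>1-1/m .$$

This event involves finitely many observations, so its probability is continuous in the true parameter. The inequality therefore persists on an open ball $U_m$ centred at $\theta^{(m)}$, of radius less than $1/m$. Take $G=\big(\bigcap_t\bigcup_{m\ge t}U_m\big)\setminus\{0\}$. □

## 5. SHARPNESS OF THE LOGARITHMIC CONDITION

This section shows that no constant multiple of $\log N$ suffices in Theorem 5(a). It also supplies the example of order two.

**Theorem 9.** Let $n\ge2$, $C\in\mathbb R$ and $K>0$, and let $\theta$ have no zero entry. There is an informative FIR input with $\liminf\lambda_N/\log N\ge K$, taking $M=1$ in (3), such that

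$$P_\theta(\hat\theta_N\to\theta)=0 .$$

If $n\ge3$, then $\hat\theta_N$ does not converge to $\theta$ in probability either.

**Proof.** Take $J_1$ large and $J_{m+1}=\lceil\exp(J_m^2)\rceil$. Block $m$ consists of the stages $J_m\le j<2J_m$, with $\pi_j=1/J_m$. Use no fillers, and insert unit pulses so that $r_N\sim K\log N$. Then $\lambda_N\ge r_N$, and block $m$ ends by time $O(J_m^2)$.

Let $E_m$ be the event that block $m$ contains exactly one hit. These events are independent, and each has probability at least $1/e$. On $E_m$, let $N_m$ be the end of the block if $n\ge3$, and the end of the stage with the hit if $n=2$. At these times, for large $m$,

$$r_N\le3K\log i,\qquad\sum_{\text{hits }j<i}\log j=o(\log i).$$

Fix a path on which Lemma 6 holds. Suppose that $\hat\theta_{N_m}\to\theta$ along an infinite set of indices for which $E_m$ occurs.

Apply Lemma 6(c) with $\sigma=1+\varepsilon$ and $\gamma=1+\varepsilon^2$. Since $D((1+\varepsilon)\theta)=D(\theta)+O(\varepsilon^2)$,

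$$L_N(\hat\theta_N)\le r_ND(\theta)+\Big[\frac{(1-\varepsilon+2\varepsilon^2)^2}9+O(K\varepsilon^2)+o(1)\Big]\log i . \tag{11}$$

In particular $L_N(\hat\theta_N)=O(\log i)$, so (7) forces $g_i\ge1-o(1)$ at $\hat\theta_N$. As $\zeta\to1$, (6) gives $p_i\ge1/3-o(1)$. Hence

$$L_N(\hat\theta_N)\ge r_ND(\theta)+\big[\tfrac19-o(1)\big]\log i .$$

This contradicts (11) for small $\varepsilon$. Infinitely many $E_m$ occur almost surely, which proves the first claim.

For $n\ge3$ the times $N_m$ are deterministic. Convergence in probability would give almost sure convergence along a deterministic subsequence of them. Infinitely many $E_m$ occur along that subsequence too, and the same contradiction follows. □

## 6. SUMMARY

The convergence theory of Bi and Zhao can be completed to a consistency theorem for every informative deterministic input exactly when $n\le2$. It can be completed to a strong consistency theorem exactly when $n=1$. From order three on, the ML estimate can converge to twice the true parameter despite a concave log-likelihood, effective data, an asymptotically white input and divergent Fisher information.

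Such examples are necessarily special. For a given informative input they affect only a null set of parameters, and they disappear once the excitation from bounded regressors exceeds the order $\log N$. We have not determined which wrong limits other than $2\theta$ are possible, nor the corresponding classification for inputs chosen by feedback.

## Appendix A. PROOFS OF LEMMAS 2 AND 6

### A.1 Proof of Lemma 2

Parametrize $\mathcal I$ affinely by $t$, and put $z(t)=(\sin\omega_k)_{k\le N}$. Each coordinate of $z$ is continuous and monotone in $t$, and $\|z(t)\|^2=H_N$. Apply $\log y\le y-1$ and $\cos\omega\le1-\frac12\sin^2\omega$ to (2). This gives

$$l_N(\vartheta(t))\ge l_N(\theta)\ \Longrightarrow\ \xi^Tz(t)\ge\tfrac12\|z(t)\|^2 . \tag{A.1}$$

Fix $R\ge\min_t\|z(t)\|$. Let $t_-$ and $t_+$ be the first and last $t$ with $\|z(t)\|\le R$. On $[t_-,t_+]$ put $v(t)=z(t)-z(t_-)$. Let $\eta_k$ be independent standard normal variables, independent of $\xi$. Symmetrization, followed by Jensen's inequality with $E|\eta_k|=\sqrt{2/\pi}$, gives

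$$E\max_t\xi^Tv(t)\le\sqrt{2\pi}\;E\max_t\sum_k\eta_k\xi_kv_k(t). \tag{A.2}$$

Condition on $\xi$ and put $\tau(t)=\sum_k\xi_k^2v_k(t)^2$. For $t<t'$, monotonicity gives

$$(v_k(t')-v_k(t))^2\le v_k(t')^2-v_k(t)^2 .$$

So the Gaussian process in (A.2) has increment variances at most $\tau(t')-\tau(t)$. These are the increment variances of a Brownian motion run with clock $\tau$.

The Sudakov–Fernique inequality states that, of two centred Gaussian processes, the one with smaller increment variances has the smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). The conditional expected maximum is therefore at most $\sqrt{2\tau(t_+)/\pi}$. It follows that

$$E\max_t\xi^Tv(t)\le2E\sqrt{\tau(t_+)}\le2\|v(t_+)\|\le4R .$$

The nonnegative variable $\max_t\xi^Tv(t)+|\xi^Tz(t_-)|$ thus has mean at most $5R$. If the right side of (A.1) holds at some $t$ with $R/2\le\|z(t)\|\le R$, this variable is at least $R^2/8$. That has probability at most $40/R$. Sum over $R=2^m\min_t\|z(t)\|$, $m\ge1$. If the minimum is zero, there is nothing to prove. □

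### A.2 Proof of Lemma 6

The hits are independent and $\sum\pi_j=\infty$, so $i_N\to\infty$ almost surely.

(a) At the true parameter a guard has level $2$. The probability that some guard of stage $j$ has observation $1$ is at most $j^{-3+o(1)}$, which is summable. The second claim is the strong law of large numbers for the $n$ frequencies $\bar s_l$.

(b) A shift in stage $j$ equals $2$ or $3$ times $x_j16^j(S_lb+O(4^{-j}))$, and the stage has $O(j)$ shifts. A filler regressor is $h_m$ times a coordinate vector. By the choice of $b$ and $h$, there is $c_0>0$ such that all but finitely many nonzero background regressors satisfy $|\phi^T\theta|\ge c_0\|\phi\|$. Moreover, summing over the nonzero background regressors,

$$\sum F(|C|-|\phi^T\theta|)<\infty .$$

By the Borel–Cantelli lemma, all but finitely many of these samples have observation $I_{[\phi^T\theta<0]}$.

If $\|\vartheta-\sigma\theta\|\le c_0(\sigma-1)$, then $\phi^T\vartheta/\phi^T\theta\ge1$ for these regressors. With finitely many exceptions, their losses are at most $2F(|C|-|\phi^T\theta|)$, which is summable. The exceptions have bounded loss on the ball.

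(c) Put $\bar w=(\gamma-2\sigma)/3\in[-\sigma/2,0]$. Let $\vartheta_N^*$ be the point nearest to $\sigma\theta$ that satisfies $\zeta=\sigma$ and

$$\begin{cases}\alpha=2\bar w\,4^{-i},\quad\beta=-\bar w\,16^{-i}&\text{if } n\ge3,\\[2pt] \beta=\bar w\,16^{-i}&\text{if } n=2.\end{cases}$$

The prescribed linear forms are independent, so $\vartheta_N^*\to\sigma\theta$.

With $\rho=4^{j-i}$, we have $w_j=\bar w(2\rho-\rho^2)$ for $n\ge3$ and $w_j=\bar w\rho^2$ for $n=2$. For $n=2$ no stage after $i$ has begun. In both cases, the stages present at time $N$ therefore satisfy

$$w_i=\bar w,\qquad-\sigma4^{j-i}\le w_j\le0\ \ (j<i),\qquad w_j\ge0\ \ (j>i).$$

By (6), $g_i=\gamma$, $p_i=(2\gamma-\sigma)/3$, and $p_j\le\sigma$ for $j<i$. This proves the statements about hits.

Fix $J$ with $y=\sigma(1-2\cdot4^{-J})>1$. For $j\le i-J$ and for $j>i$ we have $p_j\ge y$ and $g_j\ge2$. By (7), the guards and probes of these stages with observation $0$ have total loss at most

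$$\sum_j\big(j^{-y^2+o(1)}+j^{-3+o(1)}\big)<\infty .$$

In the stages $i-J<j<i$ we have $p_j\ge\sigma/2$ and $g_j\ge5\sigma/4$. In stage $i$ we have $g_i=\gamma>1$. These are at most $J$ stages, and by (7) the loss of their guards and probes with observation $0$ tends to zero.

The finitely many guards with observation $1$ have bounded loss, because $\vartheta_N^*$ is bounded. The background loss is bounded by (b). □
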